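# The Cost of Balance in Redundancy Systems: Sharp Bounds for Admission Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much reward can be lost by restricting admission control to balanced policies, which Comte and Moyal showed to preserve quasi-reversibility. We work in the model of their case study, a first-come-first-served redundancy system with abandonment, and we allow arbitrary compatibility graphs, rates, and rewards. We first prove that, with $n$ customer classes, the worst-case ratio between the optimal gain and the best balanced gain is $(3-2\sqrt2+o(1))\,n/\ln n$. The same formula holds for static policies, so state-dependent balance functions do not even improve the leading constant. Then we show that the worst-case ratio is of order $\ln\Delta$ when rewards differ by a factor of at most $\Delta$. Lastly, we prove that with linear holding costs it is exactly $n$, the guarantee obtained by serving a single class.

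## 1 Introduction

In this paper, we compute the worst-case optimality gap of *balanced* admission control in redundancy systems. Balanced policies were first studied in Whittle networks [6, 13]. Comte and Moyal [7] extended them to quasi-reversible systems, proved that they preserve the product form, and deduced a policy-gradient algorithm that searches among them. They examined the resulting *cost of balance* numerically in two-class examples, and left open a systematic comparison with the optimal policy.

We carry out this comparison for the model to which they apply their algorithm, namely the redundancy system of [10] with abandonment. The worst-case ratios between the optimal gain and the best balanced gain are as follows.

| Systems | Worst-case ratio | Result |
|---|---|---|
| $n$ classes, completion rewards | $(3-2\sqrt2+o(1))\,n/\ln n$ | Theorem 4 |
| Completion rewards within a factor $\Delta$ | $\Theta(\ln \Delta)$ | Theorem 6 |
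| $n$ classes, completion rewards and holding costs | exactly $n$ | Theorem 7 |

The lower bounds apply to all balanced policies, hence to every parameterization of the balance function and every method of optimizing it. In each example, the better policy is deterministic, keeps the queue bounded, and observes only the number of customers of each class. The loss is therefore caused by the balance condition itself. Roughly speaking, a balanced policy can influence which customers are present but not their order, whereas an unbalanced policy can sort the queue. It does so by circulating in the state space, a mechanism pointed out in [7, Section 5.3.2].

The most demanding result is the upper bound in Theorem 4. We show that any system in which a policy earns a reward from many classes at once has a good *static* policy. The guarantee matches our examples, including the constant.

It is known that product-form policies can be suboptimal in loss systems [15], and that the best insensitive load balancing without blocking is static [12]. Constant-factor guarantees are available for static policies with reusable resources [14] and for static pricing in queues [4]. The recent work [1] compares reversible admission rules with a fluid relaxation in loss systems with combinatorial constraints. These works do not treat multi-class queues in which the order of customers decides which classes are served. To our knowledge, no worst-case bound was known for the model of [7].

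### 1.1 Overview

Section 2 describes the model and recalls the product form. In Section 3, we construct a family of examples and analyze it under balanced and unbalanced policies. Section 4 contains the three main results, and Section 5 concludes. The proposition behind the upper bound of Theorem 4 is proved in Appendix A.

### 1.2 Notation

We write $[\![a,b]\!]=\{a,\dots,b\}$, $\#S$ for the cardinality of $S$, $e_i$ for the $i$-th unit vector, and $H_\ell=1+\frac12+\dots+\frac1\ell$. The empty word is $\varnothing$. By convention, $0/0=0$.

## 2 Redundancy systems with abandonment

Sections 2.1 and 2.2 recall the setting of [7, Section 6.1], to which we add optional holding costs. Section 2.3 gives a construction that is used in the proofs.

### 2.1 Admission control problem and policies

There are $n$ customer classes and finitely many servers. Class-$i$ customers arrive as a Poisson process with rate $\nu_i>0$ and are compatible with a non-empty set $N_i$ of servers. Server $j$ works on the oldest compatible customer and completes service at rate $\mu_j>0$. Several servers may work on the same customer, who leaves at the first completion. Each class-$i$ customer, in service or not, also abandons at rate $\zeta_i>0$. We write
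$$N_S=\bigcup_{i\in S}N_i,\qquad \mu(V)=\sum_{j\in V}\mu_j,\qquad a_i=\mu(N_i),\qquad \kappa_i=a_i+\zeta_i .$$
We call $a_i$ the *capacity* of class $i$. A class-$i$ customer always leaves at rate at most $\kappa_i$.

The *microstate* is the word $s=s_1\cdots s_\ell$ of the classes of present customers, oldest first. The *macrostate* $|s|\in\mathbb N^n$ counts the customers of each class. A *policy* $\gamma$ admits a class-$i$ arrival with probability $\gamma_i(s)$. Because of abandonment, each policy has a unique stationary distribution $\Pi_\gamma$.

In stationarity, let $X_i$ be the number of class-$i$ customers and $V_i$ the set of servers working on class $i$. A class-$i$ completion earns $r_i>0$, and a class-$i$ customer costs $\eta_i\ge0$ per time unit. The *gain* is
$$G(\gamma)=\sum_{i=1}^nG_i(\gamma),\qquad G_i(\gamma)=r_i\,\mathbb E\mu(V_i)-\eta_i\,\mathbb EX_i .$$
The case study of [7] has $\eta=0$, and we assume this everywhere except in Section 4.3. By flow conservation, the admission rate of class $i$ is
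$$\lambda_i=\mathbb E\mu(V_i)+\zeta_i\,\mathbb EX_i\le \nu_i. \tag{1}$$

### 2.2 Balanced policies

A policy is *balanced* if it depends only on the macrostate and there is a function $\Gamma\ge0$ such that $\Gamma(0)=1$ and $\Gamma(x)\gamma_i(x)=\Gamma(x+e_i)$ for all $x$ and $i$. It is *static* if each $\gamma_i$ is constant. Static policies are balanced, and we specify them by their admission rates $\lambda_i\le\nu_i$. We let
$$G^{\rm st}\le G^{\rm bal}\le G^*$$
denote the suprema of the gain over static, balanced, and all policies.

The system is an order-independent queue [3, 5]. By [7, Sections 3.3, 4.1, and 6.1], a balanced policy has stationary distribution
$$\Pi_\gamma(s)=\Pi_\gamma(\varnothing)\,\Gamma(|s|)\prod_{p=1}^{\ell}\frac{\nu_{s_p}}{\mu(N_{\{s_1,\dots,s_p\}})+\zeta_{s_1}+\dots+\zeta_{s_p}}. \tag{2}$$
In particular, the law of the microstate given the macrostate does not depend on $\Gamma$.

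### 2.3 Candidates and monotonicity

We build the system on the time axis $\mathbb R$. Each arrival receives an exponential patience time and a uniform variable for the admission decision. Server $j$ has a Poisson clock with rate $\mu_j$. When it rings, the oldest compatible customer, if any, completes service.

A *candidate* is a past arrival, admitted or not, whose patience time has not expired. Present customers are candidates. At any fixed time, the ages of class-$i$ candidates form a Poisson process with intensity $\nu_ie^{-\zeta_iu}\,du$, independently of the other classes and of the clocks. Under a static policy, the same holds for admitted candidates, with $\lambda_i$ in place of $\nu_i$. Starting from the last time without candidates yields the stationary system.

**Lemma 1.** *Consider two systems with the same arrivals, patience times, and clocks. If every customer admitted in the first is admitted in the second, then at all times every customer present in the first is present in the second.*

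*Proof.* Both systems are empty when there is no candidate. Arrivals and abandonments preserve the inclusion. Suppose that clock $j$ removes from the second system a customer who is present in the first. This customer is also the oldest one compatible with $j$ in the first system, so it leaves both. ∎

## 3 Layered systems

All lower bounds come from one construction, defined in Section 3.1. We bound the gain of balanced policies in Section 3.2 and describe a better policy in Section 3.3. On a first reading one may take $Q=1$ below. This gives a nested compatibility graph in the sense of [11], and suffices for Theorems 4 and 7.

### 3.1 Definition

Fix integers $J\ge2$ and $q_0,\dots,q_{J-1}\ge1$, and reals $M\ge2$, $\nu>0$, and $\varepsilon>0$. Let $Q=q_0\cdots q_{J-1}$. For $d\in[\![0,J]\!]$, split $[\![1,Q]\!]$ into consecutive intervals of length $q_0\cdots q_{d-1}$, called *$d$-blocks*. The $0$-blocks are singletons, and each $(d+1)$-block consists of $q_d$ $d$-blocks.

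Classes and servers are both indexed by a *level* in $[\![1,J]\!]$ and a *color* in $[\![1,Q]\!]$.

- Server $(j,c)$ is compatible with class $(j+d,c')$ if and only if $d\ge0$ and $c,c'$ lie in the same $d$-block.
- A level-$j$ server has rate $\varepsilon M^{j-J-1}/Q$. The total service rate is thus at most $\varepsilon$.
- A level-$i$ class has arrival rate $\nu/Q$, abandonment rate $1$, and reward $M^{J+1-i}/\varepsilon$.

Let $Qf_d(s)$ be the number of servers that work on a customer $d$ levels above their own. The reward rate in microstate $s$ is
$$f(s)=\sum_{d=0}^{J-1}M^{-d}f_d(s),$$
which does not depend on $\varepsilon$. For $Q=1$ and large $M$, it is close to the number of strict left-to-right maxima of the word $s$.

### 3.2 Balanced policies cannot sort the queue

When $\varepsilon$ is small, a balanced policy leaves customers in an almost uniformly random order. This gives the following bounds.

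**Lemma 2.** *We have*
$$\limsup_{\varepsilon\to0}G^{\rm bal}\le\ln(1+J\nu)\sum_{d=0}^{J-1}\frac{M^{-d}}{\ln(1+q_d)}. \tag{3}$$
*If $Q=1$, we also have*
$$\limsup_{\varepsilon\to0}G^{\rm bal}\le\frac{M}{M-1}\bigl(1+\ln(1+J\nu)\bigr). \tag{4}$$

*Proof.* *Step 1: Uniform order.* Fix a macrostate with $\ell$ customers and order them uniformly at random. For a set $\mathcal C$ of colors, let $x_i(\mathcal C)$ and $x_{>i}(\mathcal C)$ count the customers with color in $\mathcal C$ and with level equal to $i$ and larger than $i$, respectively.

Let $c\in\mathcal C'\subseteq\mathcal C$, where $\mathcal C'$ is a $d$-block and $\mathcal C$ a $(d+1)$-block. Server $(i-d,c)$ is compatible with exactly $x_i(\mathcal C')$ customers of level $i$, and with at least $x_{>i}(\mathcal C)$ others. Hence $\mathbb Ef_d$ is at most the average, over $(d+1)$-blocks $\mathcal C$, of
$$\sum_{i=1}^J\frac1{q_d}\sum_{\mathcal C'\subseteq\mathcal C}\frac{x_i(\mathcal C')}{x_i(\mathcal C')+x_{>i}(\mathcal C)}. \tag{5}$$
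If $Q=1$, this is at most $H_\ell$.

In general, put $z_i=x_i(\mathcal C)/(1+x_{>i}(\mathcal C))$. The $i$-th term of (5) is at most $\min(1,z_i/q_d)$, which is at most $\ln(1+z_i)/\ln(1+q_d)$ by concavity. The product $\prod_i(1+z_i)$ telescopes and is at most $1+\ell$. Thus (5) is at most $\ln(1+\ell)/\ln(1+q_d)$.

*Step 2: Stationary order.* The $p$-th denominator in (2) lies in $[p,p+\varepsilon]$. Given the macrostate, the law of the word therefore has density at most $e^{\varepsilon H_\ell}$ with respect to the uniform law. The resulting bounds on the conditional mean of $f$ increase with $\ell$. Under any policy, $\ell$ is at most the number of candidates, which is Poisson with mean $J\nu$. We conclude by dominated convergence, Jensen's inequality, and $H_\ell\le1+\ln(1+\ell)$. ∎

### 3.3 The batch policy

Fix a positive integer $K$. Let $z_i$ now denote the number of level-$i$ customers, and $h$ the highest level present, with $h=1$ in the empty state. The *batch policy* has two rules.

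1. If $h\ge2$ and $z_1\le K/2$, reject all arrivals.
2. Otherwise, admit only level $h$ if $z_h<K$, and only level $h+1$ (if it exists) if $z_h\ge K$.

The policy loads $K$ customers of each level in turn, and then lets the queue drain. The level-1 customers act as a timer.

**Lemma 3.** *Let $J\to\infty$ with $K/Q\to\infty$ and $\nu=JK\ln J$. The batch policy $\gamma$ satisfies*
$$\lim_{\varepsilon\to0}G(\gamma)\ge(1-o(1))\,J\,\frac{\ln(K/Q)}{\ln(JK)}.$$

*Proof.* The words reachable from $\varnothing$ are sorted by level and contain at most $K$ customers per level. They form a finite set, on which the chain is irreducible even for $\varepsilon=0$. By continuity of the stationary distribution, it suffices to bound $\mathbb Ef$ for $\varepsilon=0$. In a sorted word, server $(i,c)$ works on class $(i,c)$ whenever this class is present. Hence $Qf$ is at least the number of classes present.

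We apply the renewal-reward theorem to the classes of level at least $2$. A cycle starts when $h$ jumps from $1$ to $2$, at which time $z=(K,1,0,\dots,0)$.

*Step 1: Length of a cycle.* While $h\ge2$, level 1 is not admitted. After a mean time of at most $\sum_{K/2<x\le K}1/x\le2$, we thus have $z_1\le K/2$ or $h=1$. Nobody is then admitted until $h=1$, which takes a mean time of at most $H_{JK}$. Finally, while $h=1$, admissions occur at rate $\nu$ and departures at rate at most $K$. This last period has mean at most $(K+1)/(\nu-K)\le1$. The mean cycle length is therefore at most $\ln(JK)+4$.

*Step 2: Reward in a cycle.* First ignore Rule 1. From the first admission of level $i\ge2$, the count $z_i$ goes up at rate $\nu$ and down at rate at most $K$. We stop it at $0$, or at the admission of level $i+1$, viewed as a jump to $K+1$. For $i=J$, we stop it at $0$ or $K$. This walk ends at $0$ with probability at most $K/\nu$, and its mean duration is at most $K/(\nu-K)$.

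Since $JK/\nu\to0$, with probability $1-o(1)$ the levels $2,\dots,J$ successively reach $K$ customers before time $1/2$. Since $e^{-1/2}>1/2$, with probability $1-o(1)$ Rule 1 does not apply before that time.

For $\varepsilon=0$, neither admissions nor departures depend on colors. When level $i$ first reaches $K$ customers, their colors are thus independent and uniform. A given class of this level has at least $K/(2Q)$ customers with probability $1-o(1)$. It then stays present, within the same cycle, for a mean time of at least $\ln(K/(2Q))$. The mean reward in a cycle is therefore at least $(1-o(1))J\ln(K/Q)$. ∎

## 4 The cost of balance

We now bound the ratio $G^*/G^{\rm bal}$ in terms of the number of classes (Section 4.1) and of the rewards (Section 4.2). Holding costs are added in Section 4.3.

### 4.1 Number of classes

Our main result is the following. The suprema are over all systems with $n$ classes and no holding costs.

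**Theorem 4.** *As $n\to\infty$,*
$$\sup\frac{G^*}{G^{\rm bal}}\ \sim\ \sup\frac{G^*}{G^{\rm st}}\ \sim\ (3-2\sqrt2)\,\frac{n}{\ln n}.$$

Let us first explain the constant. Consider a layered system with $Q=1$ and batches of size $K=n^b$. A batch earns rewards for a time $b\ln n$ and needs a time $(b+1)\ln n$ to drain, so the batch policy gains about $nb/(b+1)$. Loading the batch requires a total arrival rate of about $n^{b+2}$, with which a balanced policy gains about $(b+2)\ln n$. The ratio is proportional to $b/((b+1)(b+2))$, whose maximum is $3-2\sqrt2$, at $b=\sqrt2$.

Proposition 5 shows that no other graph, rates, rewards, or policy can improve on this trade-off.

**Proposition 5.** *The following holds in every system without holding costs.*

1. *$G_i(\gamma)\le4G^{\rm st}$ for each policy $\gamma$ and class $i$.*
2. *For each $\delta>0$ there is $k_0$, depending only on $\delta$, with the following property. If $k\ge k_0$ and a policy satisfies $G_i(\gamma)\ge g$ for $k$ classes, then $G^{\rm st}\ge(3+2\sqrt2-\delta)\,g\ln k$.*

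*Proof.* See Appendix A. ∎

*Proof of Theorem 4.* Since $G^{\rm st}\le G^{\rm bal}$, it suffices to prove the lower bound for balanced policies and the upper bound for static policies.

*Step 1: Lower bound.* Take a layered system with $Q=1$, $J=M=n$, $K=\lceil n^{\sqrt2}\rceil$, and $\nu=nK\ln n$. For $\varepsilon$ small enough, Lemma 3 and (4) give
$$\frac{G^*}{G^{\rm bal}}\ge(1-o(1))\,\frac{\sqrt2\,n}{1+\sqrt2}\cdot\frac1{(2+\sqrt2)\ln n}=(3-2\sqrt2-o(1))\frac n{\ln n}.$$

*Step 2: Upper bound.* Fix $\delta\in(0,1)$ and a policy $\gamma$. Number the classes so that $G_1(\gamma)\ge\dots\ge G_n(\gamma)$. Applying Proposition 5 with $g=G_k(\gamma)$ for each $k\ge k_0$ yields
$$\frac{G(\gamma)}{G^{\rm st}}\le4k_0+\frac1{3+2\sqrt2-\delta}\sum_{k=2}^n\frac1{\ln k}.$$
The sum is equivalent to $n/\ln n$, and $1/(3+2\sqrt2)=3-2\sqrt2$. ∎

### 4.2 Spread of the rewards

The examples above use very unequal rewards. The next result shows that this is unavoidable. Define the *spread* of a system as $r_{\max}/r_{\min}$. The integration over reward thresholds used below is a standard device in revenue management, see for instance [2].

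**Theorem 6.** *Without holding costs, every system with spread at most $\Delta$ satisfies $G^*\le(1+\ln\Delta)\,G^{\rm st}$. Conversely, there is a constant $c>0$ such that, for every large enough $\Delta$, some system with spread at most $\Delta$ satisfies $G^*\ge c\ln\Delta\cdot G^{\rm bal}$.*

*Proof.* *Step 1: Upper bound.* Fix a policy $\gamma$ and $z>0$. Let $S=\{i;\,r_i\ge z\}$, and let $\theta(z)$ be the total completion rate of the classes of $S$ under $\gamma$. We compare three coupled systems:

- (a) the system under $\gamma$;
- (b) the system that admits only the customers of classes in $S$ admitted in (a);
- (c) the system that admits all customers of classes in $S$, and no others.

By Lemma 1, a customer of (b) leaves no later than in (a). If it completes service in (a), it leaves (b) before its patience expires, so it also completes in (b). By Lemma 1 again, each clock ring that causes a completion in (b) causes one in (c). Since (c) is static, $z\theta(z)\le G^{\rm st}$. Therefore
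$$G(\gamma)=r_{\min}\theta(r_{\min})+\int_{r_{\min}}^{r_{\max}}\theta(z)\,dz\le(1+\ln\Delta)\,G^{\rm st}.$$

*Step 2: Lower bound.* Take a layered system with
$$M=2,\quad J=\lfloor\log_2\Delta\rfloor+1,\quad q_d=\lceil e^{J/(d+1)^2}\rceil,\quad K=Q^2,\quad \nu=JK\ln J.$$
Its spread is $2^{J-1}\le\Delta$. We have $J\le\ln Q\le3J$, hence $\ln(1+J\nu)\le7J$ for large $J$. The right-hand side of (3) is then at most $7\sum_{d\ge0}2^{-d}(d+1)^2=84$. By Lemma 3, the batch policy gains at least $(1/2-o(1))J$ when $\varepsilon$ is small. ∎

### 4.3 Holding costs

We now allow $\eta_i\ge0$. By (1),
$$G_i(\gamma)=r_i\lambda_i-(r_i\zeta_i+\eta_i)\,\mathbb EX_i. \tag{6}$$
The gain thus consists of admission rewards and linear holding costs, as in [7, Sections 5.1 and 5.3.3]. In this setting, the worst case can be computed exactly for every $n$.

**Theorem 7.** *Every system with $n$ classes and holding costs satisfies $G^*\le n\,G^{\rm bal}$, and policies that admit a single class suffice for this bound. For each $n$, the factor $n$ cannot be reduced.*

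*Proof.* *Step 1: Upper bound.* Fix $\gamma$ and $i$. Let $Y$ be the number of customers in the coupled system that admits only the class-$i$ customers admitted by $\gamma$. By Lemma 1, $Y\le X_i$. Let $s$ be the stationary microstate of the original system, and put $\psi(y)=\mathbb E(\gamma_i(s)\mid Y=y)$. Equating the flows between $y$ and $y+1$ gives
$$\mathbb P(Y=y)\,\nu_i\psi(y)=\mathbb P(Y=y+1)\,\bigl(a_i+(y+1)\zeta_i\bigr).$$
Hence $Y$ has the stationary law of the policy that admits class $i$ with probability $\psi(x_i)$ and rejects all other classes. This policy is balanced, and it has the same class-$i$ admission rate as $\gamma$. By (6), its gain is at least $G_i(\gamma)$. We conclude by summing over $i$.

*Step 2: The example.* Let $n\ge2$ and $\Lambda\ge2$. Take the graph and service rates of a layered system with $J=n$, $Q=1$, and $\varepsilon=1$, so that $N_i=[\![1,i]\!]$ and $\mu_j=M^{j-n-1}$. Set
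$$\zeta_i=\Lambda^i,\qquad \nu_i=\Lambda^{n+1},\qquad \eta_i=\eta=n(1+\Lambda^n),\qquad r_i=(1+\eta)/\mu_i.$$
The customers in service are exactly the strict left-to-right maxima of the microstate. If there are $b$ of them among $\ell$ customers, the net reward rate is $b-\eta(\ell-b)$, plus an error in $[0,\delta]$, where $\delta=(1+\eta)n/(M-1)$.

*Step 3: Balanced policies.* Fix a macrostate with $\ell\ge2$ customers. Only a strictly increasing word has $b=\ell$, and there is at most one such word. By (2), swapping its first two letters multiplies its probability by $\kappa_{s_1}/\kappa_{s_2}\ge\Lambda^{-n}$. Hence $b<\ell$ with conditional probability at least $1/(1+\Lambda^n)$. Since $b\le n$, the conditional mean of $b-\eta(\ell-b)$ is non-positive. For $\ell\le1$, it is at most $1$. Thus $G^{\rm bal}\le1+\delta$.

*Step 4: A better policy.* Admit class $i$ only in macrostate $e_1+\dots+e_{i-1}$. The microstate is then always strictly increasing, so $b=\ell$.

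Let $E_i$ be the set of states in which $i$ is the smallest absent class. It is entered only by a departure of class $i$ or an admission of class $i-1$. By (1), and since each class has at most one customer, this happens at a long-run rate of at most $\kappa_i+\kappa_{i-1}\le4\Lambda^i$, where $\kappa_0=0$.

A visit to $E_i$ ends, at the latest, when the larger classes have left and a class-$i$ customer has then arrived. Its mean length is at most $\sum_{l=i+1}^{n+1}\Lambda^{-l}\le2\Lambda^{-i-1}$. Hence $\mathbb P(E_i)\le8/\Lambda$ and $G^*\ge n(1-8n/\Lambda)$. We conclude by letting $M\to\infty$ and then $\Lambda\to\infty$. ∎

**Remark 8.** No bound in terms of $n$ holds for all order-independent queues. Consider the state space $\{\varnothing,1,2,12,21\}$, where the oldest customer leaves at rate $1$ and the second at rate $t$. Let $\nu=(t,1)$, and let the only reward be $1$ per class-1 admission. By the product form, a balanced policy gains
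$$t\,\Pi_\gamma(\varnothing)\bigl(\Gamma(e_1)+\Gamma(e_1+e_2)\bigr)\le2\,\Pi_\gamma(1)\le2.$$
Now admit class 2 only in state $\varnothing$, and class 1 only in state $2$. The balance equations give $\Pi(1)=\Pi(21)\le\Pi(2)$ and $\Pi(\varnothing)=\Pi(1)+\Pi(2)$, so the gain is $t\,\Pi(2)\ge t/5$.

## 5 Conclusion

We have determined the worst-case cost of balance in redundancy systems with abandonment: asymptotically in the number of classes, up to a constant factor in the spread of the rewards, and exactly in the presence of holding costs. Richer balance functions can help on a given instance, as the experiments of [7] show. Without holding costs, however, their worst-case guarantee is asymptotically that of static policies.

These are worst-case results, and the extremal systems have widely separated parameters. It would be useful to know the cost of balance when the degrees of the compatibility graph are bounded. Our lower bounds also rely on the order of the queue. They leave open the cost of balance under balanced fairness [5], where the order plays no role.

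## A Proof of Proposition 5

Section A.1 proves the first assertion. In Section A.2, we extract many classes that resemble those of a layered system, with widely separated capacities and nearly equal abandonment rates. For these classes, we bound the static gain from below in Section A.3, and their use of the servers under $\gamma$ from above in Section A.4. Section A.5 combines the two bounds.

We write $B=G^{\rm st}$ and
$$R_i=r_ia_i,\qquad p_i=\min(1,\nu_i/\kappa_i),\qquad \pi_i(V)=\frac{\mu(V\cap N_i)}{a_i},\qquad u_i=\mathbb E\,\pi_i(V_i),$$
where the expectation is under $\gamma$. Thus $\pi_i$ is a probability measure on servers, and $G_i(\gamma)=R_iu_i$. We let $A_i$ be the age of the oldest class-$i$ customer, with $A_i=0$ if there is none. Each static policy below rejects all classes that are not mentioned.

### A.1 Elementary bounds

Since $\mathbb E\mu(V_i)\le a_i\min(1,\mathbb EX_i)$, Equation (1) gives $\mathbb E\mu(V_i)\le a_ip_i$, that is,
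$$G_i(\gamma)\le R_ip_i. \tag{7}$$
Under a static policy, equating the flows between $X_i=0$ and $X_i=1$ gives $\lambda_i\mathbb P(X_i=0)\le\kappa_i\mathbb P(X_i=1)$. Hence
$$\mathbb P(X_i>0)\ge\frac{\lambda_i}{\lambda_i+\kappa_i}, \tag{8}$$
which is at least $p_i/2$ when $\lambda_i=\nu_i$. Lastly,
$$\sum_{i\in S}p_i\le1\quad\Longrightarrow\quad B\ge\frac14\sum_{i\in S}R_ip_i. \tag{9}$$
To see this, take $\lambda_i=p_i\kappa_i/2$ for $i\in S$. A class-$i$ customer at the head of the queue leaves at rate $\kappa_i$, so the head has class $i$ with probability at most $\lambda_i/\kappa_i=p_i/2$. The system is thus empty with probability at least $1/2$. By (2), the one-letter word $i$ has probability at least $p_i/4$, and its reward rate is $R_i$.

The first assertion of the proposition follows from (7) and (9) with $S=\{i\}$.

### A.2 Reduction to classes with a common time scale

We turn to the second assertion. By scaling the rewards, we assume that $g=1$. Let $I$ be a set of $k$ classes with $G_i(\gamma)\ge1$, and let $L=\lceil\ln k\rceil$. Since $3+2\sqrt2<6$, we may assume that
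$$B\le6L. \tag{10}$$
From now on, $k$ is large enough, and all asymptotic estimates are uniform over systems and policies. We repeatedly replace $I$ by a subset that is *large*, meaning that its size is at least $kL^{-C}$ for an absolute constant $C$. The system and the policy $\gamma$ are not changed when we do so.

*Step 1: Rewards and loads.* By (7), (9), and (10), we have $1\le R_ip_i\le24L$ on $I$, and fewer than $25L$ classes of $I$ have $p_i\le1/(25L)$. After discarding them,
$$p_i\ge L^{-2},\qquad 1\le R_i\le L^3,\qquad u_i\ge1/R_i\ge L^{-3},\qquad i\in I. \tag{11}$$

*Step 2: Most servers are shared by many classes.* For $S\subseteq I$ and an integer $D\ge1$, let
$$d_S(j)=\#\{i\in S;\,j\in N_i\},\qquad P_D(S)=\sum_{i\in S}\pi_i(\{j;\,d_S(j)\le D\}).$$
Admit all customers of the classes in $S$. A class that is present receives all servers that it shares with no other class of $S$. By (8) and $R_ip_i\ge1$, we get $P_1(S)\le2B\le12L$.

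We now use random sampling, as in the unique coverage problem [8]. Form $S'$ by keeping each class of $S$ independently with probability $1/D$. If $i\in S$, $j\in N_i$, and $d_S(j)\le D$, then $i$ is the only class of $S'$ compatible with $j$ with probability at least $D^{-1}(1-1/D)^{D-1}\ge1/(eD)$. Hence $P_D(S)\le eD\,\mathbb EP_1(S')$, and
$$P_D(S)\le33DL,\qquad S\subseteq I. \tag{12}$$

*Step 3: Capacities are separated.* Suppose that $S\subseteq I$ satisfies $a\le a_i\le2a$ for all $i\in S$. The sets $V_i$ are disjoint, so (11) gives $\mu(N_S)\ge\sum_{i\in S}a_iu_i\ge aL^{-3}\#S$.

If all customers of the classes in $S$ are admitted, each server of $N_S$ is busy with probability at least $L^{-2}/2$, and each completion earns at least $1/(2a)$. Thus $B\ge\#S/(4L^5)$, so $\#S\le24L^6$.

Each interval $[2^q,2^{q+1})$ therefore contains at most $24L^6$ capacities. Keep one class from every $(3L)$-th occupied interval, and number the kept classes by increasing capacity. We obtain a large set $I$ such that
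$$a_l\ge k^2a_i\quad\text{for all } i<l \text{ in } I. \tag{13}$$
In particular, the servers compatible with smaller classes of $I$ have $\pi_i$-measure at most $2k^{-2}$. This has two consequences.

First, the bound $P_1(S)\le12L$ implies
$$\sum_{i\in S}\pi_i\Bigl(N_i\setminus\bigcup_{l\in S,\ l>i}N_l\Bigr)\le13L,\qquad S\subseteq I. \tag{14}$$
Second, suppose that only classes of $I$ are admitted. Say that class $i$ *leads* if the oldest customer among the classes $l\ge i$ exists and has class $i$. A leading class satisfies $\pi_i(V_i)\ge1-2k^{-2}$.

*Step 4: Few classes have a very large load.* We claim that, for each $\tau>0$, fewer than $L^2$ classes of $I$ satisfy
$$a_i\tau\le1/k\qquad\text{and}\qquad L^4\le\zeta_i\tau\le\ln(\nu_i/\zeta_i). \tag{15}$$
Otherwise, call $1<\dots<m$ such classes, with $m=L^2$. Put $\tau_i=(m+1-i)\tau/m$, and use the static rates $\lambda_i=\zeta_ie^{\zeta_i\tau_i}\le\nu_i$.

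The age of the oldest admitted class-$i$ candidate has distribution function $u\mapsto\exp(-e^{\zeta_i(\tau_i-u)})$ on $[0,\infty)$. Since $\zeta_i\tau/(2m)\ge m/2$, this age differs from $\tau_i$ by less than $\tau/(2m)$, except with probability at most $2e^{-m/2}$. By (13) and (15), the probability that a clock of $N_1\cup\dots\cup N_m$ rang in the last $2\tau$ time units is at most $4/k$.

With probability $1-o(1)$, all these candidates are thus present and all $m$ classes lead. Hence $B\ge(1-o(1))L^2$, which contradicts (10).

*Step 5: There are few time scales.* Call a subset of $I$ *separated* if its values $\kappa_i$ differ pairwise by a factor of at least $k$. We claim that a separated set has at most $L^{10}$ elements. By the Erdős–Szekeres theorem [9], a sequence of more than $xy$ distinct reals has an increasing subsequence of length $x$ or a decreasing one of length $y$. It thus suffices to exclude the following two cases.

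*Case (a): There are $m=L^2$ classes $1<\dots<m$ with $\kappa_{i+1}\ge k\kappa_i$.* Use the static rates $\lambda_i=p_i\kappa_i/4$. Let $w_i<\infty$ be the stationary mean time until all currently present customers of classes $l\ge i$ have left, with $w_{m+1}=0$. Later arrivals do not affect this time.

The oldest customer of a leading class $i$ leaves at rate at least $\kappa_i/2$. This gives the first inequality below. The second follows in the same way, using Little's law and the fact that Poisson arrivals see the stationary state:
$$w_i\le w_{i+1}+\frac2{\kappa_i}\mathbb EX_i,\qquad \mathbb EX_i\le\lambda_i\Bigl(w_i+\frac2{\kappa_i}\Bigr).$$
Hence $w_i\le2w_{i+1}+2/\kappa_i$, and $w_i\le4/\kappa_i$ by downward induction.

By Little's law again, the mean number of class-$i$ customers that are behind a customer of a larger class is at most $\lambda_iw_{i+1}\le p_i/k$. By (8), class $i$ is present with probability at least $p_i/5$, so it leads with probability at least $p_i/10$. Its gain is then at least $R_ip_i/20\ge1/20$. Thus $B\ge L^2/20$, which contradicts (10).

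*Case (b): There are $L^8$ classes $1<\dots<L^8$ with $\kappa_{i+1}\le\kappa_i/k$.* We first show that, under $\gamma$, for each class $l$ and each $\tau>0$,
$$\mathbb P(X_l>0,\ A_l\le\tau)\le2e\kappa_l\tau. \tag{16}$$
Consider the times $0,2\tau,4\tau,\dots$ in $[0,1/\kappa_l]$, of which there are at least $1/(2\kappa_l\tau)$. For each such time $t$, let $F_t$ be the event that the oldest class-$l$ customer at time $t$ exists, has age at most $\tau$, and is still present at time $1/\kappa_l$. These events are disjoint. Since this customer leaves at rate at most $\kappa_l$, each of them has probability at least $e^{-1}\mathbb P(X_l>0,A_l\le\tau)$. This proves (16).

Split the $L^8$ classes into $L^5$ groups of $L^3$ consecutive classes. In a group with last class $z$, put $\tau=1/\kappa_z$. Every other class of the group satisfies $a_i\tau\le k^{-2}$ and $\zeta_i\tau=(\kappa_i-a_i)\tau\ge k-1$. By Step 4, one of them satisfies $\ln(\nu_i/\zeta_i)<\zeta_i\tau$. Select it, and put $\tau_i=2\tau$. Counting candidates gives
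$$\mathbb P(A_i>\tau_i)\le(\nu_i/\zeta_i)\,e^{-2\zeta_i\tau}\le e^{1-k}.$$
For selected classes $i<l$, we have $\kappa_l\tau_i\le2/k$, so $\mathbb P(X_l>0,A_l\le\tau_i)\le4e/k$ by (16).

Outside an event of probability $O(L^{10}/k)$, any two selected classes $i<l$ that are both present thus satisfy $A_l>A_i$, and therefore $V_i\cap N_l=\emptyset$. Applying (14) to the selected classes that are present, we find that the sum of $u_i$ over the $L^5$ selected classes is at most $13L+o(1)$. By (11), this sum is at least $L^2$, a contradiction.

*Step 6: Pigeonholing.* By considering a maximal separated set, we see that the values $\ln\kappa_i$, $i\in I$, lie in at most $L^{10}$ intervals of length $2L$. We may thus pass to a large subset on which they differ by at most $L^{-6}$. Discard its last class $z$. By (13), we now have $\mu(N_I)\le2k^{-2}\kappa_z$, so $\zeta_i=(1-O(k^{-2}))\kappa_i$ on $I$.

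Multiplying all rates by a constant and dividing all rewards by the same constant leaves the gains, $R_i$, $p_i$, and $u_i$ unchanged. We may therefore assume that
$$1\le\zeta_i\le1+L^{-5}\quad(i\in I),\qquad \mu(N_I)\le3k^{-2}. \tag{17}$$
By Step 4 with $\tau=L^4$, all but $L^2$ classes of $I$ satisfy $\nu_i/\zeta_i\le e^{2L^4}$. By (11), we also have $\nu_i/\zeta_i\ge L^{-2}$ and $1\le R_i\le L^3$. A last application of the pigeonhole principle gives a large set, which we write $I=[\![1,h]\!]$, and numbers $\rho\in[L^{-2},e^{2L^4}]$ and $R\ge1$, such that
$$\rho\le\nu_i/\zeta_i\le2\rho,\qquad R\le R_i\le(1+1/L)R,\qquad i\in I. \tag{18}$$

### A.3 A lower bound on the static gain

We show that
$$B\ge(1-o(1))\,R\ln(k\rho). \tag{19}$$
Set $Y_{h+1}=0$ and, for $i=h,\dots,1$,
$$y_i=\min\Bigl(\rho,\frac{1+Y_{i+1}}L\Bigr),\qquad Y_i=Y_{i+1}+y_i.$$
If $y_i<\rho$, then $1+Y_{i+1}<L\rho$ and $1+Y_i=(1+1/L)(1+Y_{i+1})$. This can happen for only $O(L^5)$ indices, so $Y_1\ge h\rho/2$.

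Use the static rates $\lambda_i=\zeta_iy_i\le\nu_i$, and let $U=3L^4$. Consider the event that the oldest admitted candidate among the classes $l\ge i$ has class $i$ and age at most $U$. By (17), its probability is
$$\int_0^U\zeta_iy_ie^{-\zeta_iu}\exp\Bigl(-\sum_{l\ge i}y_le^{-\zeta_lu}\Bigr)du\ \ge\ e^{-3/L}\,\frac{y_i}{Y_i}\Bigl(\exp(-Y_ie^{-U})-e^{-Y_i}\Bigr).$$
Since $Y_i\le k\rho$, the right-hand side is $(1-o(1))\,y_i/Y_i$ whenever $Y_i\ge L$. Independently, with probability $1-o(1)$, no clock of $N_I$ rang in the last $U$ time units. If both events occur, class $i$ leads. Thus $B\ge(1-o(1))R\sum_{i:\,Y_i\ge L}y_i/Y_i$.

Now
$$\frac{y_i}{Y_i}\ge\frac L{L+1}\cdot\frac{y_i}{1+Y_{i+1}}\ge\frac L{L+1}\ln\frac{1+Y_i}{1+Y_{i+1}}.$$
Over the indices with $Y_i\ge L$, these logarithms sum to at least $\ln\frac{1+Y_1}{1+L}\ge\ln(k\rho)-O(\ln L)$. Since $\rho\ge L^{-2}$, this proves (19).

### A.4 An upper bound on the use of the servers

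We now work under $\gamma$. Put
$$\alpha=\max\bigl(0,\ln(\rho/k)\bigr)+\sqrt L,\qquad \beta=L-\sqrt L.$$
We show that
$$\frac1h\sum_{i\in I}u_i\le\frac{\alpha+1}{\alpha+1+\beta}+\frac5L. \tag{20}$$
The idea is that every policy is subject to the same limits as the batch policy. Customers who arrive together are useful for a time of about $\alpha$ at most, and they then obstruct their servers for a time of about $\beta$.

*Step 1: Old customers contribute little.* Call a word $i_1\cdots i_\ell$ of distinct classes of $I$ *productive* if
$$\pi_{i_q}\bigl(N_{i_q}\setminus N_{\{i_1,\dots,i_{q-1}\}}\bigr)\ge1/L\quad\text{for all } q.$$
By (14), its decreasing subsequences have length at most $b=13L^2$.

We count such words by a classical argument. Label each letter with the length of the longest decreasing subsequence that ends there. Letters with equal labels appear in increasing order. The word is thus determined by its set of letters, the label of each letter, and the label of each position. There are therefore at most $\binom h\ell b^{2\ell}$ productive words of length $\ell$.

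Let $\ell=\lceil h/L\rceil$. By (17) and (18), the ages of the candidates of each class of $I$ have intensity at most $4\rho e^{-u}$. The mean number of $\ell$-tuples of candidates older than $\alpha$ that spell a given word, oldest first, is thus at most $(4\rho e^{-\alpha})^\ell/\ell!$. Moreover, $\rho e^{-\alpha}\le ke^{-\sqrt L}$. The probability that such candidates spell some productive word of length $\ell$ is hence at most
$$\Bigl(\frac{4e^2b^2hk\,e^{-\sqrt L}}{\ell^2}\Bigr)^{\ell}=\bigl(L^{O(1)}e^{-\sqrt L}\bigr)^{\ell}\le\frac1L,$$
where we used that $I$ is large.

The classes of $I$ with $A_i>\alpha$ and $\pi_i(V_i)\ge1/L$, listed by decreasing $A_i$, form a productive word. With probability at least $1-1/L$, there are thus at most $h/L$ of them. It follows that
$$\mathbb E\sum_{i\in I}\pi_i(V_i)\,\mathbf 1[A_i>\alpha]\le3h/L. \tag{21}$$

*Step 2: Serving a young customer usually commits the server.* For $q\in\mathbb Z$, *cohort* $q$ is the set of customers who arrive during $[q,q+1)$. We say that server $j$ is *committed* at time $t$ if both of the following hold:

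- it works on a customer of age at most $\alpha$;
- some customer of the same cohort, compatible with $j$, is present throughout $[t,t+\beta]$.

Fix $t$. Partition the present classes $i\in I$ with $A_i\le\alpha$ according to the cohort of their oldest customer. This gives at most $\alpha+2=O(L^4)$ sets, and we let $S(i)$ be the one that contains $i$. Let $D=\lceil ke^{-\sqrt L/2}\rceil$. Applying (12) to each set, we obtain
$$\sum_{i}\pi_i(\{j;\,d_{S(i)}(j)\le D\})\le33(\alpha+2)DL\le h/L. \tag{22}$$

Now suppose that $j\in V_i$ and $d_{S(i)}(j)>D$. More than $D$ present customers are then compatible with $j$, have a class in $I$, and belong to the cohort on which $j$ works. Server $j$ is committed unless a clock of $N_I$ rings during $[t,t+\beta]$, or all their patience times expire during this interval. Given the history of the system up to time $t$, by (17) this has probability at most
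$$3k^{-2}\beta+\exp(-De^{-\beta-1})\le3k^{-2}L+\exp(-e^{\sqrt L/2-2})\le1/L.$$
Together with (21) and (22), this shows that, for every $t$,
$$\sum_{i\in I}u_i\le\frac{5h}L+\sum_{i\in I}\sum_j\pi_i(\{j\})\,\mathbb P(j\text{ is committed at time }t). \tag{23}$$

*Step 3: A server cannot be committed too often.* Fix a server $j$ and a sample path. Let $T_q$ be the set of times at which $j$ is committed while working on cohort $q$. Then $T_q\subseteq[q,q+\alpha+1]$.

If $t\in T_q$, a compatible customer of cohort $q$ stays until time $t+\beta$, and $j$ cannot work on a later cohort before this customer leaves. Hence $t'\ge t+\beta$ for all $t'\in T_{q'}$ with $q'>q$.

Suppose that $m$ of the sets $T_q$ meet $[0,T]$, and let $x$ be their total measure in $[0,T]$. Then $x\le m(\alpha+1)$ and $x+(m-1)\beta\le T$. Therefore
$$x\le(T+\beta)\,\frac{\alpha+1}{\alpha+1+\beta}.$$
Averaging (23) over $t\in[0,T]$ and letting $T\to\infty$ proves (20).

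### A.5 End of the proof

Since $\alpha\ge\sqrt L$, the right-hand side of (20) is $(1+o(1))\,\alpha/(\alpha+L)$. By (11) and (18), the left-hand side is at least $(1-o(1))/R$. Combining this with (19) gives
$$B\ge(1-o(1))\,\frac{\alpha+L}{\alpha}\,\ln(k\rho).$$
If $\rho<k$, then $\alpha=\sqrt L$ and $B\ge(1-o(1))L^{3/2}$, which contradicts (10). Hence $\rho\ge k$, and
$$\ln(k\rho)=\alpha-\sqrt L+2\ln k=(1-o(1))(\alpha+2L).$$
By the inequality of arithmetic and geometric means,
$$B\ge(1-o(1))\Bigl(\alpha+3L+\frac{2L^2}{\alpha}\Bigr)\ge(1-o(1))\,(3+2\sqrt2)\,L.$$
This completes the proof of Proposition 5. ∎
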